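# Counting Versus Knowing the Update Rates in Asynchronous Gossip Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the asynchronous gossip algorithm of Ram, Nedić and Veeravalli, an agent's stepsize is the reciprocal of the number of updates it has made. We ask how much this counter rule loses against an oracle rule that knows the global time and the true update rates. We consider smooth objectives that are convex (or satisfy a weaker condition) and have a nondegenerate minimizer, a large enough stepsize gain, and gradient errors with all moments. The update counts in a window of length $n$ may fluctuate by about $n^H$, where $1/2\le H<1$. When the gradients are exact or $H>1/2$, we prove that, almost surely and to leading order, the error of the counter rule is the oracle's error minus its running average. The cumulative suboptimality of the counter rule is then, to leading order, at most that of the oracle. When the counts have a finite-variance scaling limit of index $H$ and the error covariances converge, we find the limit laws of both rules. They coincide for Poisson clocks, and for $H>1/2$ the counter rule has the smaller second moment. Among geometric interpolations of the two rules, the best one puts weight exactly $H$ on the counter.**

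## I. Introduction

When agents minimize a sum of local functions by random gossip [4], some of them update more often than others. Equal stepsizes would then give too much weight to the busy agents. If agent $i$ knew the global iteration number $k$ and its update rate $\gamma_i$, it could compensate with the stepsize $1/(\gamma_ik)$. Ram, Nedić and Veeravalli [16] showed that neither quantity is needed for convergence. It is enough to use $1/\Gamma_i(k)$, where $\Gamma_i(k)$ is the number of updates that the agent has made.

In this paper, we determine what this substitution does to the accuracy. For Poisson clocks, the two stepsizes differ by order $k^{-3/2}$. This is summable, which is all that a convergence proof needs. However, the differences are strongly correlated in time. Between iterations $k$ and $2k$ they add up to order $k^{-1/2}$, which is the size of the optimization error itself. The counter is thus a leading-order perturbation, and one might expect it to add to the error. We show that it acts as negative feedback on the randomness of the clocks.

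Stepsizes indexed by local counters appear in Borkar's asynchronous stochastic approximation [3], and the method of [16] was extended in [13], [15]. For such stepsizes, these works establish almost sure convergence. In the rate bounds for gossip dual averaging [6], [7], a local estimate of time contributes an additional error term. Bianchi, Fort and Hachem [2] proved a central limit theorem for gossip with a common deterministic stepsize. It essentially covers the oracle under Poisson clocks, but not the counter rule. Stochastic approximation with long-range dependent additive noise is studied in [1], [5]. Unequal activity can also be corrected with known speeds [14], with weights estimated online [19], or by making up for missed steps using global time or exchanged counters [17], [23]. In offline statistics, estimated weights are known to outperform true ones [9]. We know of no earlier limit law for the algorithm of [16], or exact comparison of it with the oracle.

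Under the assumptions of Section II, our contributions are the following. First, for exact gradients or $H>1/2$, we prove *a pathwise identity between the two rules* and deduce that counting does not increase the regret to leading order. With exact gradients, this remains true if the oracle fine-tunes its rates in hindsight. Second, we show that *the limiting second moments differ by $2H-1$ times a positive semidefinite matrix*, in favor of the counter. Third, for Poisson clocks and i.i.d. light-tailed errors, we show that *the counter rule is, up to a lower-order term, the oracle run on another realization of the clocks and errors*. The analysis uses several classical ideas: Young's estimate for irregular sums [21], Welford's variance identity [20], the Lamperti transform [12], and a law-preserving transformation of Brownian motion studied by Jeulin and Yor [10] (see [11] for self-similar analogues).

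Section II gives the algorithm and the assumptions. Section III reduces the iterates to a linear functional of the counts and the errors. Section IV contains the four main theorems, and Section V discusses their scope.

## II. Problem, algorithm and assumptions

The agents $V=\{1,\dots,m\}$ form a connected undirected graph $(V,E)$. Agent $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and the problem is

$$\text{minimize}\quad f(x):=\sum_{i=1}^m f_i(x)\quad\text{over }x\in\mathbb R^d.\tag{1}$$

### A. Gossip Algorithm and Stepsize Rules

At iteration $k$, one link $e_k\in E$ is active. We call $\{e_k\}$ the *schedule*, and we let $\Gamma_i(k)=\#\{\ell\le k:i\in e_\ell\}$. The initial iterates $x_{i,0}$ are deterministic. With $v_k=\frac12\sum_{j\in e_k}x_{j,k-1}$, the update is

$$x_{i,k}=\begin{cases}v_k-\alpha_{i,k}\big(\nabla f_i(v_k)+\epsilon_{i,k}\big)&\text{if }i\in e_k,\\ x_{i,k-1}&\text{otherwise,}\end{cases}\tag{2}$$

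where $\epsilon_{i,k}$ is a stochastic error. For a gain $a>0$ and a parameter $\theta\in\mathbb R$, we use

$$\alpha_{i,k}=\frac{a}{\Gamma_i(k)^{\theta}\,(\gamma_ik)^{1-\theta}}\qquad\text{for }i\in e_k,\tag{3}$$

where $\gamma_i$ is the update rate defined below. We set $\alpha_{i,k}=0$ and $\epsilon_{i,k}=0$ for $i\notin e_k$.

The choice $\theta=1$ is the *counter rule*, and with $a=1$ it is the algorithm of [16]. The choice $\theta=0$ is the *oracle*. A superscript $\theta$ identifies the rule. Unless stated otherwise, all rules run on the same schedule. We write

$$y_k=\frac1m\sum_{i=1}^m x_{i,k},\qquad \bar y_k=\frac1k\sum_{\ell=0}^{k-1}y_\ell,\qquad b=\frac am .$$

### B. Assumptions

*Assumption 1:* There are $H\in[1/2,1)$ and constants $p_e>0$ such that, with probability 1, for every $\delta>0$ there is a finite random $C_\delta$ with

$$\big|\#\{s<k\le t:e_k=e\}-p_e(t-s)\big|\le C_\delta\,t^\delta(t-s)^H\tag{4}$$

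for all $e\in E$ and $0\le s<t$. We put $\gamma_i=\sum_{e\ni i}p_e$.

*Assumption 2:* Each $\nabla f_i$ is Lipschitz. There is a point $x^*$ such that $\nabla f(x)^\top(x-x^*)>0$ for all $x\ne x^*$. Near $x^*$,
$$\nabla f(x)=G(x-x^*)+O(\|x-x^*\|^2)$$
with $G$ symmetric. The smallest eigenvalue $\mu$ of $A=bG$ satisfies $\mu>1-H$.

The conditions on $f$ hold, for large enough $a$, if $f$ is convex with a positive definite Lipschitz Hessian near its minimizer. The $f_i$ need not be convex. For $H=1/2$, the bound on $\mu$ is the usual condition for a central limit theorem with harmonic stepsizes. We write

$$f^*=f(x^*),\qquad g_i=\nabla f_i(x^*),\qquad \rho=\min\{\mu,\,2-2H\}\in(1-H,1].$$

Let $F_k$ be the $\sigma$-algebra generated by the whole schedule and by the errors up to iteration $k$.

*Assumption 3:* We have $\mathsf E[\epsilon_{i,k}\mid F_{k-1}]=0$, and for every $q\ge2$ there is a constant $\nu_q$ with $\mathsf E[\|\epsilon_{i,k}\|^q\mid F_{k-1}]\le\nu_q$.

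The errors may depend on the iterates, and hence on $\theta$. For limit laws we need one more assumption. Define $D_i(k)=\Gamma_i(k)/\gamma_i-k$ and $D=(D_1,\dots,D_m)$.

*Assumption 4:*

(a) We have $\mathsf E\|D(k)\|^2=O(k^{2H})$, and $n^{-H}D(\lfloor nt\rfloor)$ converges in distribution, locally uniformly in $t\ge0$, to a continuous process $Z(t)$.

(b) If $H=1/2$, there are deterministic matrices $\Omega_i$, the same for all rules, such that with probability 1,
$$\mathsf E[\epsilon_{i,k}\epsilon_{j,k}^\top\mid F_{k-1}]-\mathbb 1\{i=j\in e_k\}\,\Omega_i\to0 .$$

*Example 1 (Poisson clocks):* In the model of [16], the links $e_k$ are i.i.d. with $p_{\{i,j\}}=\frac1m\big(\frac1{\deg i}+\frac1{\deg j}\big)$. By Poisson clocks we mean any i.i.d. schedule with all $p_e>0$. Assumptions 1 and 4(a) hold with $H=1/2$, by Hoeffding's inequality, the Borel–Cantelli lemma and Donsker's theorem.

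*Example 2 (long memory):* Let $\{\zeta_k\}$ be fractional Gaussian noise with Hurst index $H>1/2$. Given $\{\zeta_k\}$, draw the links independently with probabilities $p_e+q_e\tanh\zeta_k$, where $|q_e|\le p_e$ and $\sum_eq_e=0$. The covariance matrix of $n$ consecutive $\zeta_k$ has norm $O(n^{2H-1})$. By Gaussian concentration, a sum of $n$ consecutive terms $\tanh\zeta_k$ is therefore sub-Gaussian with variance parameter $O(n^{2H})$. Together with the conditional Hoeffding inequality, this gives Assumption 1 and the moment bound in Assumption 4(a). Since $\tanh$ has Hermite rank one, Taqqu's theorem [18] shows that these sums, scaled by $n^{-H}$, converge to a multiple of fractional Brownian motion. Thus $Z$ is a fixed vector times a fractional Brownian motion.

## III. Preliminaries

We write $\varphi_k=\tilde O(\psi_k)$ if, with probability 1, for every $\delta>0$ there is a finite random $C_\delta$ such that $\|\varphi_k\|\le C_\delta k^\delta\psi_k$ for all $k\ge1$. In bounds that involve two times $s<t$, the extra factor is $t^\delta$. The letters $c$ and $C$ denote positive quantities that do not depend on time. In all proofs we take $x^*=0$.

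We will use the following strong approximation theorem of Zaitsev [22].

*Lemma 1:* A random walk in $\mathbb R^n$ whose i.i.d. steps are centered and have a finite exponential moment can be constructed together with a Brownian motion of the same covariance so that, with probability 1, their difference at time $k$ is $O(\log k)$.

Assumptions 1–3 are in force for the rest of this section, and $\theta$ is fixed.

### A. Accumulated Stepsizes

Assumption 1 gives

$$D_i(t)-D_i(s)=\tilde O\big((t-s)^H\big).\tag{5}$$

We compare agent $i$ with an ideal agent that takes the step $a/k$ at every iteration, by means of

$$P_i(k)=\sum_{\ell=1}^k\Big(\frac{\ell\alpha_{i,\ell}}{a}-1\Big).$$

*Lemma 2:* The sequence $k\alpha_{i,k}$ is bounded, and

$$P_i(t)-P_i(s)=\tilde O\big((t-s)^H\big),\tag{6}$$

$$P_i(k)=D_i(k)-\theta\sum_{\ell=1}^k\frac{D_i(\ell)}{\ell}+\tilde O(k^{2H-1}).\tag{7}$$

*Proof:* Let $\eta_k=D_i(k)-D_i(k-1)$, so that $1+\eta_k=\mathbb 1\{i\in e_k\}/\gamma_i$. At the update times of agent $i$, the ratio $\Gamma_i(k)/(\gamma_ik)=1+D_i(k)/k$ is positive and tends to 1. Hence $k\alpha_{i,k}$ is bounded, and Taylor expansion gives

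$$\frac{k\alpha_{i,k}}a-1=\eta_k-\theta\frac{D_i(k)}k-\theta\frac{\eta_kD_i(k)}k+\tilde O(k^{2H-2}).$$

This also holds when $i\notin e_k$, since then $\eta_k=-1$. The right side is $\eta_k+\tilde O(k^{H-1})$, and $\sum_{s<k\le t}k^{H-1}\le(t-s)^H/H$. This proves (6).

Next, $2\eta_\ell D_i(\ell)=D_i(\ell)^2-D_i(\ell-1)^2+\eta_\ell^2$. Summation by parts yields

$$2\sum_{\ell=1}^k\frac{\eta_\ell D_i(\ell)}\ell=\frac{D_i(k)^2}k+\sum_{\ell=1}^{k-1}\frac{D_i(\ell)^2}{\ell(\ell+1)}+\sum_{\ell=1}^k\frac{\eta_\ell^2}\ell=\tilde O(k^{2H-1}),$$

which proves (7). ■

The errors enter through the martingale $M_k=-\frac1m\sum_{\ell\le k}\sum_i\ell\alpha_{i,\ell}\epsilon_{i,\ell}$. Its coefficients are bounded and $F_0$-measurable. Burkholder's inequality [8] therefore gives $\mathsf E[\|M_t-M_s\|^q\mid F_0]\le C_q(t-s)^{q/2}$. Markov's inequality with $q>2/\delta$ and the Borel–Cantelli lemma now show that

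$$M_t-M_s=\tilde O\big((t-s)^{1/2}\big),\qquad\text{and likewise}\qquad\epsilon_{i,k}=\tilde O(1).\tag{8}$$

### B. Agent Consensus and Stability

Let $\sigma_k=\big(\sum_i\|x_{i,k}-y_k\|^2\big)^{1/2}$ and $X_k=1+\max_{i,\,\ell\le k}\|x_{i,\ell}\|$.

*Lemma 3:* We have $\sigma_k=\tilde O(X_k/k)$.

*Proof:* First consider $L$ averaging steps, without gradients, that use every link. Each step is an orthogonal projection of the stacked vector that preserves the mean. It lowers $\sigma^2$ by the squared length of the move, which is $\frac12\|x_i-x_j\|^2$ for the link $\{i,j\}$.

If the total decrease is $\Theta$, the total length of the moves is at most $\sqrt{L\Theta}$. Two neighbors are within $\sqrt{2\Theta}$ of each other when their link is used. They therefore started within $\sqrt{2\Theta}+\sqrt{2L\Theta}\le\sqrt{8L\Theta}$. By connectivity, the initial value of $\sigma^2$ is at most $8m^3L\Theta$. Thus the $L$ steps multiply $\sigma$ by at most $1-c/L$.

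Now fix $\delta\in(0,1/2)$ and let $L=\lceil k^\delta\rceil$. By (4), for large $k$, any $L$ consecutive iterations up to time $k$ use every link. Consider the last $\lfloor k/(2L)\rfloor$ such windows. In them, each gradient step has size $\tilde O(X_k/k)$, and averaging never increases the seminorm $\sigma$. Hence

$$\sigma_k\le CX_k(1-c/L)^{\lfloor k/(2L)\rfloor}+L^2\,\tilde O(X_k/k).$$

The first term is $O(X_k/k)$, and $\delta$ is arbitrary. ■

Averaging (2) over the agents and using $\|v_k-y_{k-1}\|\le\sigma_{k-1}$, we obtain

$$\begin{aligned}k(y_k-y_{k-1})={}&-b\nabla f(y_{k-1})-b\sum_i\big(P_i(k)-P_i(k-1)\big)\nabla f_i(y_{k-1})\\&+M_k-M_{k-1}+O(\sigma_{k-1}).\end{aligned}\tag{9}$$

*Lemma 4:* We have $\sigma_k=\tilde O(1/k)$ and $y_k-x^*=\tilde O(k^{H-1})$. Moreover, $y_t-y_s=\tilde O\big((t-s)^H/t\big)$ for $t/2\le s<t$.

*Proof:* Define

$$h_k=b\sum_iP_i(k)\nabla f_i(y_k)-M_k,\qquad z_k=y_k+\frac{h_k}k .$$

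Then $h_k=\tilde O(k^HX_k)$ and $y_k-y_{k-1}=\tilde O(X_k/k)$. For $k\ge2$,

$$k(z_k-z_{k-1})=k(y_k-y_{k-1})+(h_k-h_{k-1})-\frac{h_{k-1}}{k-1}.$$

The difference $h_k-h_{k-1}$ cancels the increments of $P_i$ and $M$ in (9). It leaves the term $b\sum_iP_i(k)\big(\nabla f_i(y_k)-\nabla f_i(y_{k-1})\big)=\tilde O(k^{H-1}X_k)$. Replacing $\nabla f(y_{k-1})$ by $\nabla f(z_{k-1})$ causes an error of the same order. Using Lemma 3, we get

$$z_k=z_{k-1}-\frac bk\nabla f(z_{k-1})+\tilde O(k^{H-2}X_k).\tag{10}$$

We first prove boundedness. Assumption 2 gives $\|z-\frac bk\nabla f(z)\|\le(1+C/k^2)\|z\|$. By (10) and Lemma 3, for $k_0\le\ell\le k$,

$$\|x_{i,\ell}\|\le C\|z_{k_0}\|+\tilde O(k_0^{H-1})X_k .$$

Choose $k_0$ so that the coefficient of $X_k$ is at most $1/2$. Then $X_k\le2X_{k_0}+2C\|z_{k_0}\|$ for all $k$. In particular, $\sigma_k=\tilde O(1/k)$.

We next prove the rate. From (10),

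$$\|z_k\|^2\le\|z_{k-1}\|^2-\frac{2b}k\nabla f(z_{k-1})^\top z_{k-1}+\tilde O(k^{H-2}).$$

Fix $r>0$. For large $k$, the steps of $z_k$ are shorter than $r$, and $\|z_k\|^2$ drops by at least $c/k$ whenever $\|z_{k-1}\|\ge r$. So $\|z_k\|\le2r$ from some time on. Take $\mu'\in(1-H,\mu)$ and $r$ small. Then eventually

$$\|z_k\|\le(1-\mu'/k)\|z_{k-1}\|+\tilde O(k^{H-2}).$$

Iterating gives $z_k=\tilde O(k^{H-1})$, and hence $y_k=\tilde O(k^{H-1})$.

Finally, let $t/2\le s<t$. By (10), $z_t-z_s=\tilde O\big((t-s)t^{H-2}\big)=\tilde O\big((t-s)^H/t\big)$. By (6) and (8),

$$\Big\|\frac{h_t}t-\frac{h_s}s\Big\|\le\tilde O\big((t-s)^H/t\big)+\tilde O(t^{H-1})\|y_t-y_s\|.$$

The coefficient of $\|y_t-y_s\|$ is below $1/2$ for large $t$, and the last claim follows. ■

### C. Linear Representation of the Algorithm

For a function $\varphi:(0,\infty)\to\mathbb R^d$, define

$$\mathcal C\varphi(t)=\int_0^1\varphi(rt)\,dr,\qquad\mathcal K\varphi(t)=\int_0^1r^{A-I}\varphi(rt)\,dr,\qquad\mathcal L=I-(A-I)\mathcal K .$$

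Thus $\mathcal C\varphi$ is the running average of $\varphi$. On functions that are bounded on bounded intervals, these operators commute by Fubini's theorem. Since $(A-I)\int_r^1\tau^{A-2I}d\tau=I-r^{A-I}$, we have $(A-I)\mathcal{KC}=\mathcal C-\mathcal K$. Consequently,

$$\mathcal{LC}=\mathcal{CL}=\mathcal K,\qquad\mathcal L\big(I+(A-I)\mathcal C\big)=I.\tag{11}$$

Also $\|r^{A-I}\|=r^{\mu-1}$ for $r\le1$. So if $\varphi$ is bounded on $(0,1)$ and is $\tilde O(t^{-\beta})$ for $t\ge1$, with $\beta\le1$, then

$$\mathcal C\varphi=\tilde O(t^{-\beta}),\qquad\mathcal K\varphi,\ \mathcal L\varphi=\tilde O\big(t^{-\min\{\beta,\mu\}}\big).\tag{12}$$

Let $S_k=-b\sum_iD_i(k)g_i$. For real $t>0$, put

$$y(t)=y_{\lfloor t\rfloor}-x^*,\qquad u(t)=\frac{S_{\lfloor t\rfloor}}t,\qquad w(t)=\frac{M_{\lfloor t\rfloor}}t .$$

The function $u$ carries the randomness of the clocks and does not depend on $\theta$.

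*Lemma 5:* We have

$$y=\mathcal Lu-\theta\,\mathcal Ku+\mathcal Lw+\tilde O(t^{-\rho}).\tag{13}$$

*Proof:* We first show that the gradients multiplying the increments of $P_i$ in (9) can be frozen at $x^*$. Fix $i$ and let $\phi(\ell)=\nabla f_i(y_\ell)-g_i$. We claim that

$$\sum_{\ell=1}^k\big(P_i(\ell)-P_i(\ell-1)\big)\phi(\ell-1)=\tilde O(k^{2H-1}).\tag{14}$$

We use a dyadic form of Young's argument [21]. For $t/2\le s<t$, let

$$J(s,t)=\sum_{s<\ell\le t}\big(P_i(\ell)-P_i(\ell-1)\big)\big(\phi(\ell-1)-\phi(s)\big).$$

Then $J(s,s+1)=0$, and for $s<r<t$,

$$J(s,t)=J(s,r)+J(r,t)+\big(P_i(t)-P_i(r)\big)\big(\phi(r)-\phi(s)\big).$$

Bisect repeatedly. Level $j$ has at most $2^j$ intervals, each of length $O(2^{-j}t)$. By (6) and Lemma 4, their product terms total $2^{j(1-2H)}\tilde O(t^{2H-1})$. There are $O(\log t)$ levels and $H\ge1/2$, so $J(s,t)=\tilde O(t^{2H-1})$. The term $(P_i(t)-P_i(s))\phi(s)$ has the same bound. Splitting $(1,k]$ into dyadic blocks proves (14).

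Now sum (9) over $1,\dots,k$. The left side becomes $ky_k-\sum_{\ell<k}y_\ell$. By Lemma 4, $b\nabla f(y_\ell)=Ay_\ell+\tilde O(\ell^{2H-2})$. With (14), we obtain

$$ky_k+(A-I)\sum_{\ell<k}y_\ell=-b\sum_iP_i(k)g_i+M_k+\tilde O(k^{2H-1}).$$

Insert (7), and note that $\sum_{1\le\ell\le t}S_\ell/\ell=\int_0^tu+O(1)$. Dividing by $t$ gives

$$\big(I+(A-I)\mathcal C\big)y=u-\theta\,\mathcal Cu+w+\tilde O(t^{2H-2}),$$

where the remainder is bounded on $(0,1)$. Apply $\mathcal L$ and use (11) and (12). ■

*Remark 1:* Given (4), (5) and (8), the proofs of Lemmas 2–5 are deterministic, and an estimate at time $k$ uses these three bounds only up to time $k$. The numbers $\gamma_i$ enter the constants only through (5) and through positive upper and lower bounds on them.

## IV. Convergence Analysis

We begin with the comparison along a single sample path. In the first two theorems, let $\kappa=\rho$ if the gradients are exact, and $\kappa=\min\{\rho,1/2\}$ otherwise.

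*Theorem 1:* Let Assumptions 1–3 hold, and suppose that the gradients are exact or that $H>1/2$. Then $\kappa>1-H$ and, with probability 1, for every agent $i$,

$$x^\theta_{i,k}-x^*=(y^0_k-x^*)-\theta\,(\bar y^0_k-x^*)+\tilde O(k^{-\kappa}).\tag{15}$$

*Proof:* The inequality $\kappa>1-H$ follows from the definitions. By (8) and (12), $\mathcal Lw=\tilde O(t^{-\kappa})$ for every rule. Lemma 5 gives $y^0=\mathcal Lu+\tilde O(t^{-\kappa})$. By (11) and (12),

$$\mathcal Cy^0=\mathcal Ku+\tilde O(t^{-\kappa}).\tag{16}$$

Substituting both relations in (13) gives $y^\theta=y^0-\theta\,\mathcal Cy^0+\tilde O(t^{-\kappa})$. Finally, $\mathcal Cy^0(k)=\bar y^0_k$ and $x^\theta_{i,k}-y^\theta_k=\tilde O(1/k)$. ■

The error scale is $k^{H-1}$, so the remainder in (15) is of lower order. The counter rule thus subtracts the oracle's average past error, although no agent knows $x^*$ or runs the oracle.

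This has a consequence for the regret $R^\theta_T=\sum_{k<T}\big(f(y^\theta_k)-f^*\big)$. We also allow a stronger competitor. Call a sequence of positive vectors $\hat\gamma(T)$ *admissible* if $\hat\gamma(T)-\gamma=\tilde O(T^{H-1})$. It may depend on all the functions and on the entire schedule. For example, the realized frequencies $\Gamma_i(T)/T$ qualify once they are positive. Let $\hat R_T$ be the regret up to time $T$ of the run with stepsizes $a/(\hat\gamma_i(T)k)$.

*Theorem 2:* Under the hypotheses of Theorem 1, with probability 1,

$$R^1_T=R^0_T-T\big(f(\bar y^0_T)-f^*\big)+O(1)+\tilde O(T^{H-\kappa}).\tag{17}$$

If the gradients are exact, then for every admissible $\hat\gamma$,

$$R^1_T\le\hat R_T+O(1)+\tilde O(T^{H-\rho}).\tag{18}$$

If, in addition, $g_1,\dots,g_m$ span $\mathbb R^d$, then (18) is an equality for some admissible $\hat\gamma$.

The remainders are bounded when $H=1/2$. When $H>1/2$, they are of lower order than the regret scale $T^{2H-1}$.

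*Proof:* Write $\|x\|_G^2=x^\top Gx$ and $\bar y=\mathcal Cy^0$. Since $t\bar y'=y^0-\bar y$ almost everywhere, we have the continuous form of Welford's identity [20]:

$$\frac d{dt}\big(t\|\bar y\|_G^2\big)=\|y^0\|_G^2-\|y^0-\bar y\|_G^2.\tag{19}$$

Assumption 2 gives $f(x)-f^*=\frac12\|x\|_G^2+O(\|x\|^3)$ on bounded sets. By Lemma 4, Theorem 1 and the inequality $\kappa\le2-2H$,

$$f(y^0(t))-f(y^1(t))=\tfrac12\|y^0\|_G^2-\tfrac12\|y^0-\bar y\|_G^2+\tilde O(t^{H-1-\kappa}).$$

Integrate over $(0,T)$ and use (19). Since $\frac T2\|\bar y(T)\|_G^2=T\big(f(\bar y_T^0)-f^*\big)+\tilde O(T^{3H-2})$ and $3H-2\le H-\kappa$, we obtain (17).

Now let the gradients be exact, and put $\hat D_i(k)=\Gamma_i(k)/\hat\gamma_i(T)-k$. For $s<t\le T$ and $\delta<1-H$,

$$T^{H-1+\delta}(t-s)\le t^\delta(t-s)^H .$$

Hence $\hat D_i$ satisfies (5) up to time $T$, with constants that do not depend on $T$. By Remark 1, the whole argument applies with $\hat\gamma(T)$ in place of $\gamma$. The counter rule does not involve $\gamma$, so its run is unchanged. Therefore (17) holds with the run $\hat y$ of the competitor in place of $y^0$. Dropping the nonpositive term gives (18).

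For equality, take $T$ large and set $\gamma_i/\hat\gamma_i(T)=1+\eta_i$, where $\eta$ is the least-norm solution of $\sum_i\eta_ig_i=G\bar y^0_T$. Then $\eta=\tilde O(T^{H-1})$, so the choice is admissible. We have $\hat D_i(k)=D_i(k)+\eta_ik+\eta_iD_i(k)$. The corresponding input therefore satisfies

$$\hat u(t)=u(t)-A\bar y^0_T+\tilde O(t^{2H-2})\qquad\text{for }1\le t\le T.$$

The operator $\mathcal K$ acts on constants as $A^{-1}$. Applying (16) to both runs gives $\mathcal C\hat y(T)=\tilde O(T^{-\rho})$. The dropped term is then $\tilde O(T^{1-2\rho})$, and $1-2\rho<H-\rho$. ■

We next study the limit laws. Let $B=-b\sum_iZ_ig_i$. If $H=1/2$, let $W$ be a Brownian motion with covariance $b^2\sum_i\Omega_i/\gamma_i$, independent of $Z$. If $H>1/2$, let $W=0$. Define

$$u_\infty(t)=\frac{B(t)}t,\qquad w_\infty(t)=\frac{W(t)}t,\qquad\Delta=\mathcal Ku_\infty,\qquad\Lambda=\mathsf E\big[\Delta(1)\Delta(1)^\top\big].$$

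*Theorem 3:* Let Assumptions 1–4 hold. For every $\theta$ and every agent $i$, the process $n^{1-H}(x^\theta_{i,\lfloor nt\rfloor}-x^*)$ converges in distribution, locally uniformly in $t>0$, to

$$U^\theta=\mathcal Lu_\infty-\theta\Delta+\mathcal Lw_\infty .$$

The matrices $\Sigma_\theta=\mathsf E[U^\theta(1)U^\theta(1)^\top]$ satisfy

$$\Sigma_\theta=\Sigma_H+(\theta-H)^2\Lambda,\qquad\text{and so}\qquad\Sigma_0-\Sigma_1=(2H-1)\Lambda.\tag{20}$$

Here $\Lambda\ne0$ unless $B\equiv0$. If $Z$ is a centered Gaussian process, then the processes $U^\theta$ and $U^{2H-\theta}$ have the same law.

*Proof:* Suppose first that $H=1/2$, and condition on the schedule. At the update times of agent $i$ we have $k\alpha_{i,k}\to a/\gamma_i$, and these times have frequency $\gamma_i$. Hence the predictable covariance of $M_k$, divided by $k$, tends to $b^2\sum_i\Omega_i/\gamma_i$. Assumption 3 gives the Lindeberg condition. By the martingale invariance principle [8], $n^{-1/2}M_{\lfloor nt\rfloor}$ converges to $W$. The limit law is the same for almost every schedule, so the convergence is joint with that of $D$, and the limits are independent. If $H>1/2$, then $n^{-H}M_{\lfloor nt\rfloor}\to0$ by (8). In both cases,

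$$n^{-H}\big(S_{\lfloor nt\rfloor},M_{\lfloor nt\rfloor}\big)\Rightarrow\big(B(t),W(t)\big).$$

The operator $\mathcal K$ commutes with dilations of time, and

$$\mathcal K\varphi(t)=t^{-A}\int_0^tr^{A-I}\varphi(r)\,dr.\tag{21}$$

Take $\varphi(r)=n^{1-H}u(nr)$. By Assumption 4(a), the part of the integral over $(0,\tau)$ has expected norm $O(\tau^{\mu+H-1})$, uniformly in $n$. This tends to 0 with $\tau$. The same bound holds for $w$, conditionally on the schedule. It also holds for the limits, since $\mathsf E\|B(r)\|^2=O(r^{2H})$ by Fatou's lemma. The remaining part of the integral is a continuous functional of the path. The convergence now follows from Lemmas 4 and 5, because $\rho>1-H$.

We turn to (20). By (21), $\Delta$ is continuously differentiable and $t\Delta'=u_\infty-A\Delta$. Hence $\mathcal Lu_\infty=t\Delta'+\Delta$. As a scaling limit, $Z$ is self-similar with index $H$ [12]. The process

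$$\xi(\tau)=e^{(1-H)\tau}\Delta(e^\tau)$$

is therefore stationary. By Minkowski's inequality, $\xi$ and $\xi'$ have finite second moments. Differentiating $\xi$ gives

$$t^{1-H}\big(\mathcal Lu_\infty-\theta\Delta\big)(t)=\xi'(\log t)+(H-\theta)\,\xi(\log t).\tag{22}$$

By stationarity, $\mathsf E[\xi(r+\tau)\xi(r)^\top]$ does not depend on $r$. Integrating the derivative of $\xi(r+\tau)\xi(r)^\top$ over $0\le r\le1$ and taking expectations, we get

$$\mathsf E\big[\xi'(\tau)\xi(0)^\top+\xi(\tau)\xi'(0)^\top\big]=0 .$$

So the second-moment function of the stationary process $\xi'+(H-\theta)\xi$, at lag $\tau$, is

$$\mathsf E\big[\xi'(\tau)\xi'(0)^\top\big]+(H-\theta)^2\,\mathsf E\big[\xi(\tau)\xi(0)^\top\big].$$

The term $\mathcal Lw_\infty$ is centered, independent of $\xi$, and the same for all $\theta$. Taking $\tau=0$ proves (20). In the centered Gaussian case, the second-moment function determines the law, and it is unchanged when $\theta$ is replaced by $2H-\theta$.

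Finally, if $\Lambda=0$, then $\Delta\equiv0$ by self-similarity and continuity. Then $u_\infty=t\Delta'+A\Delta\equiv0$. ■

Thus $\theta=H$ minimizes $\Sigma_\theta$ in the positive semidefinite order, for every network, objective and gain covered by the assumptions. For $H>1/2$, relations (16) and (17) also show that the saving in regret is of leading order whenever $B\not\equiv0$:

$$T^{1-2H}(R_T^0-R_T^1)\Rightarrow\tfrac12\Delta(1)^\top G\,\Delta(1).$$

For Poisson clocks, the counter and the oracle lie symmetrically about the optimum $\theta=1/2$, and more can be said. Let

$$Q=\sum_{\{i,j\}\in E}p_{\{i,j\}}\Big(\frac{g_i}{\gamma_i}+\frac{g_j}{\gamma_j}\Big)\Big(\frac{g_i}{\gamma_i}+\frac{g_j}{\gamma_j}\Big)^{\!\top}.$$

*Theorem 4:* Let the clocks be Poisson, and let Assumptions 2 and 3 hold with $H=1/2$.

(a) Under Assumption 4(b), for both $\theta=0$ and $\theta=1$, the vector $\sqrt k\,(x^\theta_{i,k}-x^*)$ converges in distribution to $N(0,\Sigma)$, where

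$$\big(A-\tfrac12I\big)\Sigma+\Sigma\big(A-\tfrac12I\big)=b^2\Big(Q+\sum_i\frac{\Omega_i}{\gamma_i}\Big).$$

(b) Suppose that $\epsilon_{i,k}=\mathbb 1\{i\in e_k\}\psi_{i,k}$. Here the vectors $(\psi_{1,k},\dots,\psi_{m,k})$ are i.i.d., centered, independent of the schedule, and have a finite exponential moment. Then there is a coupling of two copies of the schedule and errors such that the counter rule on the first copy, $x^1$, and the oracle on the second copy, $\tilde x^0$, satisfy

$$x^1_{i,k}-\tilde x^0_{i,k}=\tilde O\big(k^{-\min\{\mu,1\}}\big)\qquad\text{for all }i\in V.$$

*Proof:* Since $\sum_ig_i=0$, the sequence $S_k$ is a random walk with steps $-b\sum_{i\in e_k}g_i/\gamma_i$. These have mean zero and covariance $b^2Q$.

(a) The process $Z$ is a Brownian motion, so $U^0$ and $U^1$ have the same law by Theorem 3. Integration by parts gives $U^0(1)=\int_0^1r^{A-I}\,d(B+W)(r)$. This is Gaussian, with covariance

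$$b^2\int_0^1r^{A-I}\Big(Q+\sum_i\frac{\Omega_i}{\gamma_i}\Big)r^{A-I}\,dr,$$

which is the unique solution of the stated equation.

(b) The pair $(S_k,M^0_k)$ is a centered random walk whose two components are uncorrelated. By Lemma 1, we can construct the first copy together with independent Brownian motions $B$ and $W$ so that $S_{\lfloor t\rfloor}=B(t)+\tilde O(1)$ and $M^0_{\lfloor t\rfloor}=W(t)+\tilde O(1)$. Following [10], define

$$\tilde B(t)=B(t)-\int_0^t\frac{B(r)}r\,dr .$$

This is a Brownian motion with the same law as $B$. Indeed, for $s\le t$, its covariance is $b^2Q$ times

$$s-s-\Big(s+s\log\frac ts\Big)+\Big(2s+s\log\frac ts\Big)=s .$$

Take the conditional law of the first copy given $(B,W)$, evaluate it at $(\tilde B,W)$, and draw the second copy from it. The second copy has the correct law, and its walks stay within $\tilde O(1)$ of $(\tilde B,W)$. Its inputs in Lemma 5 therefore satisfy

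$$\tilde u=u-\mathcal Cu+\tilde O(1/t),\qquad\tilde w^0=w^0+\tilde O(1/t).$$

On the first copy, $M^1-M^0$ is a martingale whose coefficients are $F_0$-measurable and $\tilde O(k^{-1/2})$. Burkholder's inequality, applied as in (8), gives $M^1_k-M^0_k=\tilde O(1)$. Thus $\tilde w^0=w^1+\tilde O(1/t)$. By (11)–(13),

$$\tilde y^0=\mathcal Lu-\mathcal Ku+\mathcal Lw^1+\tilde O(t^{-\rho})=y^1+\tilde O(t^{-\rho}).$$

Here $\rho=\min\{\mu,1\}$, and Lemma 4 transfers the estimate to each agent. ■

For $\mu\ge1$, the coupled runs differ by at most $k^{-1+o(1)}$, essentially the size of one step. A second copy is necessary when $Q\ne0$. On the same copy, Lemma 5 gives $\sqrt k\,(y_k^0-y_k^1)\Rightarrow\Delta(1)$, which is then not identically zero.

*Example 3:* Let $f_i(x)=\frac12\|x-c_i\|^2$ with exact gradients, and take the gain $a=1$ of [16]. Then $A=I$ and
$$U^\theta(1)=B(1)-\theta\int_0^1B(r)\,\frac{dr}r .$$
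For the schedules of Examples 1 and 2, the covariance of $B$ is that of fractional Brownian motion times the matrix $\Sigma_0$. Comparing the terms linear in $\theta$ in (20) gives $\Lambda=\lambda_H\Sigma_0$, and so

$$\Sigma_\theta=\big(1-\theta(2H-\theta)\lambda_H\big)\Sigma_0,\qquad\lambda_H=\frac1{2H}\int_0^1\frac{1+r^{2H}-(1-r)^{2H}}r\,dr .$$

For Poisson clocks, $\lambda_{1/2}=2$. The counter and the oracle tie, and the stepsize $1/\sqrt{\gamma_ik\,\Gamma_i(k)}$ halves their limiting variance. For $H=3/4$, we have $\lambda_H=\frac{20}9-\frac43\log2$, and the counter has about 35% of the oracle's limiting variance. As $H\to1$, this ratio tends to zero.

## V. Discussion

Local counters were used in [16] to avoid coordination among the agents. In the setting studied here, they cost nothing to leading order. With Poisson clocks they reproduce the limit law of the oracle, and with long-memory traffic they improve on it whenever the clock fluctuations affect the limit at all.

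The results are asymptotic, and the matrices $\Sigma_\theta$ are moments of the limit laws. We have not proved convergence of the moments of the iterates. The choice $\theta=H$ is optimal within the family (3), and it needs the same information as the oracle. Methods that use time stamps or additional messages, such as [17], [23], lie outside this comparison. Three cases remain open: nondifferentiable objectives, gains with $\mu\le1-H$, and heavy-tailed on–off schedules whose long silences violate (4).
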